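# An Exact Sample-Size Threshold for Entrywise Accuracy in Convex Multitask Learning with Flexible Task Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex estimator FlexTClus of Zhong and Kwok lets each of $D$ features cluster $T$ tasks in its own way. Its entrywise guarantee gives consistency only when every task can be identified from its own $n$ samples, which requires $n\ge D$. In this paper, we show that for Gaussian designs the same estimator has entrywise error $O(\sigma\sqrt{\log(DT)/n})$ with $n<D$. Neither sparsity nor a majority cluster is needed. When clusters are assigned evenly over the tasks, we find the exact value of $n/D$ at which this guarantee sets in, and prove that below it the estimator fails for every tuning. With many tasks and no overwhelming cluster, the threshold is $1-3q^2/\pi$, where $q$ is the probability that two random tasks agree on a random feature. Certain degenerate configurations require one additional linear correction step. As a consequence, clusters of arbitrary sizes are recovered exactly, and a refit estimates every weight at the pooled rate of its own cluster.

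## 1. Introduction

Multitask learning (MTL) is most useful when the tasks have too little data to be learned one at a time. How much can then be gained depends on what the tasks share. Often they share individual weights, and tasks that agree on one feature disagree on the next.

Zhong and Kwok (2012) proposed FlexTClus for this situation. It penalizes, feature by feature, all pairwise differences between tasks. Their Theorem 1 bounds the largest entrywise error, with a rate of $\sigma\sqrt{\log(DT)/n}$ for arbitrary tasks. Under a different tuning, the rate is $\sigma\sqrt{\log D/(nT)}$ for identical tasks. Their Corollary 1 recovers clusters separated by $\rho$ under a sample-size condition of order at least $T^2\sigma^2\log(DT)/\rho^2$.

However, the bound for arbitrary tasks contains a bias term. This term is at least $D^{-1/2}$ times the length of the part of a task's weight vector that lies in the null space of its design. When $n<D$, it does not vanish even without noise.

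Later work has mainly followed two routes. One establishes oracle properties for adaptive or nonconvex grouping methods, given a good preliminary estimate or a fixed dimension (Ke et al., 2015; Tang & Song, 2016; Cytrynbaum, 2020). The other assumes that whole weight vectors are close (Duan & Wang, 2023), or that the tasks differ sparsely from a common vector (Xu & Bastani, 2021; Huang et al., 2023).

The closest result is due to Li and Li (2026), who prove minimax Frobenius bounds for the pairwise penalty under Gaussian designs. If $r$ weights differ from the most frequent value in their row, their condition for dense weights includes $n\gtrsim\min(D,r)\log(eD/\min(D,r))$. With several large clusters per feature, this is $n\gtrsim D$ with an unspecified constant.

In this paper, we determine how far below $D$ the sample size can go.

- We prove the entrywise bound under an explicit sample-size condition, which depends only on the ties and ranks within each row of the weight matrix (Theorem 1).
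- For balanced weight matrices, this condition is exact, including its constant (Theorem 2).
- One tuning, followed by thresholding and refitting, gives error $\sigma/\sqrt{nm}$, up to a logarithmic factor, on every cluster of size $m$. The factor $T^2$ disappears from the recovery condition (Corollary 1).

Unlike the original theorem, these results assume isotropic Gaussian designs.

Our threshold has the form familiar from convex recovery with a single Gaussian matrix (Stojnic, 2009; Chandrasekaran et al., 2012; Amelunxen et al., 2014). Such thresholds are known for signals over a *known* finite alphabet (Keiper et al., 2017). Here the cluster values are unknown, the design is block diagonal, and the error must be controlled in every entry. To control the entries, we combine a leave-one-out argument, in the spirit of Bellec and Zhang (2023) and Celentano et al. (2023), with the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

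**Notation**: For a $D\times T$ matrix $A$, $A_t$ is its $t$th column. The norms $\|A\|_1$, $\|A\|_F$ and $\|A\|_\infty$ are entrywise. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, and $\Phi$ is the standard normal distribution function.

## 2. The Model

There are $T\ge2$ tasks, and task $t$ provides
$$y_t=X_tW_t+\epsilon_t .$$
The design $X_t\in\mathbb R^{n\times D}$ has i.i.d. $\mathcal N(0,1)$ entries, $\epsilon_t\sim\mathcal N(0,\sigma^2I)$, and all of these are independent. The true matrix $W$ is fixed. A *cluster* is a maximal set of tasks with equal weights on a given feature.

FlexTClus returns $\hat W=\hat U+\hat V$, where $(\hat U,\hat V)$ minimizes
$$\sum_t\|y_t-X_t(U_t+V_t)\|^2+\lambda_1\|U\|_{clus}+\lambda_2\|U\|_F^2+\lambda_3\|V\|_F^2, \tag{1}$$
and $\|U\|_{clus}=\sum_d\sum_{i<j}|U_{di}-U_{dj}|$. We allow $\lambda_2=0$, and also $\lambda_3=\infty$, which means $V=0$. The results hold simultaneously for all minimizers.

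### 2.1. Ties, Ranks and the Threshold

Let $m_{dt}$ be the size of the cluster of task $t$ on feature $d$, and let
$$\mu_{dt}=\frac1{2T}\sum_j\operatorname{sign}(W_{dt}-W_{dj})$$
be its centered rank. Put $N(U)=\|U\|_{clus}/(2T)$ and $\mathcal S=\partial N(W)$. All subgradients of $N$ have entries in $(-\frac12,\frac12)$. The support function of $\mathcal S$ is
$$\dot N(\Delta)=\langle\mu,\Delta\rangle+\frac1{2T}\sum_d\ \sum_{i<j:\,W_{di}=W_{dj}}|\Delta_{di}-\Delta_{dj}|. \tag{2}$$

Let $\mathcal P_m$ be the convex hull of the permutations of $(k-\frac{m+1}2)_{k=1}^m$. By (2), $\mathcal S-\mu$ is a product of sets $\mathcal P_m/T$, one for each cluster, with $m$ the cluster size.

For $\tau>0$ and a standard Gaussian $D\times T$ matrix $G$, let $P$ be the Euclidean projection of $G$ onto $\tau\mathcal S$. Define
$$R=G-P,\qquad F_t(\tau)=\frac1D\,\mathbb E\|R_t\|^2 .$$
The set $\mathcal P_m$ is orthogonal to the constant vector, and is invariant under permutations and negation. Hence
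$$F_t(\tau)=\frac1D\sum_d\Big[\tau^2\mu_{dt}^2+\Theta_{m_{dt}}\Big(\frac{\tau m_{dt}}T\Big)\Big],\qquad \Theta_m(a)=\frac1m\,\mathbb E\operatorname{dist}^2\Big(g,\frac am\mathcal P_m\Big), \tag{3}$$
where $g\sim\mathcal N(0,I_m)$. Each $F_t$ is convex, and satisfies $F_t(\tau)\le1+\tau^2/4$ and $|\sqrt{F_t(\tau)}-1|\le\tau/2$.

A sequence of problems with $D\to\infty$ and $\log T=o(D)$ is called *balanced* if there is a function $F$ such that $\max_t|F_t(\tau)-F(\tau)|\to0$ for every $\tau>0$. Its *threshold* is
$$\delta^*=\inf_{\tau>0}F(\tau).$$

For example, shuffle each row of any matrix independently and uniformly. By (3) and Hoeffding's inequality, all the $F_t(\tau)$ concentrate around their average over $t$. Balance then holds in probability along any subsequence on which that average converges.

The next Proposition evaluates these quantities. Let $q=\frac1{DT^2}\sum_{d,t}m_{dt}$. This is the probability that two independently drawn tasks agree on a random feature.

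**Proposition 1.**

1. *If $\frac1{DT}\sum_d(m_{dt}-1)\ge q_0>0$ for every $t$, then $\max_tF_t(2q_0/\sqrt\pi)\le1-q_0^2/\pi$.*
2. *Consider a balanced sequence with $T\to\infty$ and $q\to q_*>0$, in which no cluster has more than $0.86\,T$ tasks. Then*
$$\delta^*=1-\frac3\pi\,q_*^2 .$$

### 2.2. Properties

Fix positive constants $\tau,\eta,\gamma,\Lambda$. In Theorem 1, Corollary 1 and their proofs, $c,C,C_0$ denote positive constants that depend only on these four. We tune (1) as
$$\lambda_1=\frac{\Lambda\sigma\sqrt n}{T},\qquad 0\le\lambda_2\le\frac1{2(\|W\|_F^2/\sigma^2+nT)},\qquad \lambda_3\ge\Lambda^2nDT. \tag{4}$$
In particular, the choice $\Lambda=1$, $\lambda_2=0$ uses no information about $W$.

The sample-size condition is
$$n\ge\Big(\max_tF_t(\tau)+\eta\Big)D. \tag{5}$$

Call task $t$ *off the median* on feature $d$ if at least $(\frac12+\gamma)(T-1)$ other tasks have weights at least $C_0\sigma/\sqrt n$ above $W_{dt}$, or at least that many have weights that far below it. Call $W$ *nondegenerate* if every task is off the median on at least $\gamma D$ features.

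**Theorem 1.** *Assume (4), (5) and $\log T\le cn$.*

1. *With probability at least $1-Ce^{-cn}$, $\max_t\|\hat W_t-W_t\|\le C\sigma$.*
2. *Suppose that $W$ is nondegenerate, or that $n\ge(1+\eta)D$. Then for every $d,t$ and $1\le\ell\le cn$,*
$$\mathbb P\Big(|\hat W_{dt}-W_{dt}|>C\sigma\sqrt{\ell/n}\Big)\le Ce^{-\ell}.$$
*Hence, if also $\log(DT)+\ell\le cn$, then with probability at least $1-Ce^{-\ell}$,*
$$\|\hat W-W\|_\infty\le C\sigma\sqrt{\frac{\log(DT)+\ell}{n}}. \tag{6}$$
3. *Without either extra condition, the bounds of part 2 hold for*
$$\tilde W_t=\hat W_t+\tilde X_t'(\tilde y_t-\tilde X_t\hat W_t)/\tilde n,$$
*where $(\tilde X_t,\tilde y_t)$ consists of $\tilde n=\lceil\gamma n\rceil$ further independent samples of task $t$.*

For a balanced sequence, $n\ge(\delta^*+2\eta)D$ eventually implies (5) for a suitable $\tau$. The fraction of extra samples in part 3 can be arbitrarily small, so it does not move the threshold.

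The next Theorem shows that $\delta^*$ cannot be lowered, however small the noise and however (1) is tuned. Say that $W$ is *$\rho$-separated* if unequal entries in a row differ by at least $\rho>0$.

**Theorem 2.** *Consider a balanced sequence of $\rho$-separated matrices with $\delta^*<1$ and $\|\mu\|_F^2\ge\gamma DT$. Suppose that $n\le(\delta^*-\eta)D$. There is $c_*=c_*(\eta,\gamma)>0$ with the following property. For any $\sigma\ge0$ and any deterministic $\lambda_1,\lambda_2\ge0$ and $\lambda_3\in(0,\infty]$ with $\lambda_1+\lambda_2>0$,*
$$\mathbb P\big(\|\hat W-W\|_\infty\ge c_*\rho\big)\to1 .$$
*Here $\rho$, $\sigma$ and the $\lambda_i$ may vary along the sequence.*

Nondegeneracy implies the condition on $\mu$, with a smaller $\gamma$. The excluded tunings reduce (1) to unpenalized least squares.

Entrywise accuracy also yields the clusters, and with them the pooled rates. Let $Q$ be the total number of clusters over all features, and let $b$ be the right side of (6).

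**Corollary 1.** *Let $\bar W$ be the estimator in part 2 or part 3 of Theorem 1, under the corresponding assumptions. Suppose that $W$ is $\rho$-separated with $\rho>4b$. On each feature $d$, group tasks $i,j$ together when $|\bar W_{di}-\bar W_{dj}|\le2b$. Let $W^{re}$ be the least squares fit that is constant on these groups. With probability at least $1-Ce^{-\ell}$, the groups are exactly the true clusters, and*
$$|W^{re}_{dt}-W_{dt}|\le C\sigma\sqrt{\frac{\log Q+\ell}{n\,m_{dt}}}\qquad\text{for all }d,t.$$

The separation condition amounts to $n\gtrsim\sigma^2(\log(DT)+\ell)/\rho^2$. The two rates of Zhong and Kwok (2012) are the cases $m_{dt}\equiv1$ and $m_{dt}\equiv T$.

### 2.3. Examples

**(E1) Arbitrary tasks.** Since $F_t(\tau)\le1+\tau^2/4$, part 2 of Theorem 1 applies to every $W$ once $n\ge(1+2\eta)D$.

**(E2) Identical tasks.** Here $\mu=0$, and $F_t(\tau)\to1/T$ as $\tau\to\infty$ for fixed $T$. Condition (5) approaches the parameter count $nT\ge D$.

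**(E3) Equal clusters.** Let every feature split the tasks at random into $K\ge2$ equal clusters, with $T\to\infty$. Then $\delta^*=1-3/(\pi K^2)$, which is about $0.761$ for $K=2$ and $0.894$ for $K=3$. If the gaps are at least $C_0\sigma/\sqrt n$, the matrix is nondegenerate with high probability for $K\ge3$. For $K=2$, parts 1 and 3 apply.

**(E4) Unequal clusters.** Random $70/30$ splits give $q=0.58$ and $\delta^*\approx0.679$ as $T\to\infty$. With the same gaps, the matrix is again nondegenerate.

## 3. Proofs

We use the following standard facts.

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $La$ with probability at most $e^{-a^2/2}$.
- A $k\times D$ standard Gaussian matrix has expected norm at most $\sqrt k+\sqrt D$.
- Projection onto a closed convex set and its residual map are both 1-Lipschitz. In particular, $\|P_t\|$ and $\|R_t\|$ are 1-Lipschitz functions of $G$.

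### 3.1. Proof of Proposition 1

The vector with entries $v_i=\frac a{2m}\sum_j\operatorname{sign}(g_i-g_j)$ belongs to $\frac am\mathcal P_m$. It satisfies $\mathbb Eg_iv_i=\frac{a(m-1)}{2m\sqrt\pi}$ and $\mathbb Ev_i^2\le a^2/12$. Therefore
$$\Theta_m(a)\le1-\frac{a(1-1/m)}{\sqrt\pi}+\frac{a^2}{12}. \tag{7}$$

For a lower bound, use $\|g-v\|^2\ge2\langle u,g-v\rangle-\|u\|^2$. For every $u$, this gives
$$\operatorname{dist}^2\Big(g,\frac am\mathcal P_m\Big)\ge2\langle u,g\rangle-\|u\|^2-\frac am\sum_{i<j}|u_i-u_j| .$$
Take $u_i=g_i-a(\Phi(g_i)-\frac12)$. If $a\le\sqrt{2\pi}$, this is nondecreasing in $g_i$, so $\mathbb E|u_1-u_2|=4\,\mathbb E[u_1(\Phi(g_1)-\frac12)]$. Taking expectations and bounding $(m-1)/m$ by one gives
$$\Theta_m(a)\ge\mathbb Eu_1^2=1-\frac a{\sqrt\pi}+\frac{a^2}{12}\qquad(a\le\sqrt{2\pi}). \tag{8}$$

The clusters of row $d$, taken in order, divide $[-\frac12,\frac12]$ into intervals with midpoints $\mu_{dt}$ and lengths $m_{dt}/T$. The mean of $z^2$ over such an interval is $\mu_{dt}^2+m_{dt}^2/(12T^2)$. This quantity is therefore at most $1/4$, and its average over $t$ is $1/12$.

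In part 1, (3) and (7) now give $F_t(\tau)\le1-\tau q_0/\sqrt\pi+\tau^2/4$. Substituting $\tau=2q_0/\sqrt\pi$ proves the claim.

In part 2, average (3) over $t$, use (7) and (8), and pass to the limit. This gives
$$F(\tau)=1-\frac{\tau q_*}{\sqrt\pi}+\frac{\tau^2}{12}\qquad\text{for }\tau\le\frac{\sqrt{2\pi}}{0.86} .$$
The quadratic is minimized at $6q_*/\sqrt\pi$. This point is interior to the stated range, because $q_*\le0.86$ and $0.86^2<\sqrt2\,\pi/6$. Since $F$ is convex, this local minimum is global, and its value is $1-3q_*^2/\pi$. ∎

### 3.2. A Comparison for Block Diagonal Designs

We use Gordon's (1985) comparison theorem in the following form. Let $Y(A,z)$ and $Z(A,z)$ be continuous centered Gaussian processes on a product of compact sets. Suppose that
$$\mathbb E\,Y(A,z)Y(\bar A,\bar z)\ge\mathbb E\,Z(A,z)Z(\bar A,\bar z),$$
with equality when $A=\bar A$. Then, for continuous $\psi$, $\min_A\max_z[Y+\psi(A)]$ stochastically dominates $\min_A\max_z[Z+\psi(A)]$.

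The next lemma is the usual application of this theorem, made block by block. See Akhtiamov et al. (2024) for related comparisons with several matrices.

**Lemma 1.** *Let $B_1,\dots,B_T$ be independent $k\times D$ standard Gaussian matrices. Let $\mathcal K\subset\mathbb R^{D\times T}$ be compact, $\psi$ continuous, and $a>0$. Then*
$$\mathbb P\Big(\min_{A\in\mathcal K}\Big[\sum_t\|B_tA_t\|+\psi(A)\Big]\ge0\Big)\ge\mathbb P\Big(\min_{A\in\mathcal K}\Big[(\sqrt k-1-2a)\sum_t\|A_t\|-\langle G,A\rangle+\psi(A)\Big]\ge0\Big)-2Te^{-a^2/2}.$$

*Proof.* For unit vectors $z_t\in\mathbb R^k$, put
$$Y=\sum_t\big(z_t'B_tA_t+\nu_t\|A_t\|\big),\qquad Z=\sum_t\|A_t\|h_t'z_t-\langle G,A\rangle,$$
where $\nu_t\in\mathbb R$ and $h_t\in\mathbb R^k$ are independent and standard Gaussian. The difference of the covariances is
$$\sum_t\big(\|A_t\|\|\bar A_t\|-A_t'\bar A_t\big)(1-z_t'\bar z_t).$$
It is nonnegative, and vanishes when $A=\bar A$. Apply Gordon's theorem with $\psi(A)-a\sum_t\|A_t\|$ in place of $\psi$. To finish, note that each of the $2T$ events $\nu_t>a$ and $\|h_t\|<\sqrt k-1-a$ has probability at most $e^{-a^2/2}$. ∎

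In Sections 3.3–3.5 we work under the assumptions of Theorem 1 and rescale so that $\sigma=1$. Condition (5) gives $D\le n/\eta$. Since $\log2\le\log T\le cn$, we may assume that $n$ is large, and absorb factors of $T$ into $e^{-cn}$.

### 3.3. Bounding the Error of Each Task

**Lemma 2.** *There is $c_1>0$ such that, with probability at least $1-Ce^{-cn}$,*
$$\tau\dot N(\Delta)+\sum_t\|X_t\Delta_t\|\ge c_1\sqrt n\sum_t\|\Delta_t\|\qquad\text{for all }\Delta. \tag{9}$$

*Proof.* By (5) and $F_t(\tau)\le1+\tau^2/4$, we can choose $c_1>0$ such that $\sqrt{DF_t(\tau)}\le(1-5c_1)\sqrt n$ for all $t$. Put $a=c_1\sqrt n\ge1$. With probability at least $1-Te^{-a^2/2}$, every $\|R_t\|$ is at most $\sqrt n-4a$. Since $\tau\dot N(\Delta)\ge\langle P,\Delta\rangle$, we then have
$$(\sqrt n-1-3a)\sum_t\|\Delta_t\|-\langle G,\Delta\rangle+\tau\dot N(\Delta)\ge\sum_t\big(\sqrt n-1-3a-\|R_t\|\big)\|\Delta_t\|\ge0 .$$
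Apply Lemma 1 on the unit sphere with $\psi(\Delta)=\tau\dot N(\Delta)-a\sum_t\|\Delta_t\|$, and use homogeneity. ∎

Let $\mathcal E$ be the event that (9) holds and that $\|\epsilon_t\|\le2\sqrt n$ and $\|X_t\|\le C\sqrt n$ for all $t$. Its probability is at least $1-Ce^{-cn}$.

With $\lambda=\Lambda\sqrt n$, define
$$J(\Delta)=\frac12\sum_t\|r_t\|^2+\lambda N(W+\Delta),\qquad r_t=\epsilon_t-X_t\Delta_t .$$
This is half of (1) at $U=W+\Delta$, $V=0$ and $\lambda_2=0$. It is convex, piecewise quadratic and nonnegative, so it attains its minimum on every subspace.

**Lemma 3.** *Let $\mathcal L$ be either $\mathbb R^{D\times T}$ or the subspace on which one prescribed entry is zero. There is a constant $M$ such that, on $\mathcal E$, every $\Delta\in\mathcal L$ with $J(\Delta)\le\min_{\mathcal L}J+1$ satisfies*
$$\|\Delta_t\|\le M,\qquad\|r_t\|\le M\sqrt n\qquad\text{for all }t.$$

*Proof.* From $J(\Delta)\le J(0)+1$ and convexity,
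$$\tfrac12\sum_t\|r_t\|^2+\lambda\dot N(\Delta)\le2nT+1 .$$
Insert (9). Then use $\|X_t\Delta_t\|\le\|r_t\|+2\sqrt n$ and $\frac\lambda\tau\|r_t\|\le\frac14\|r_t\|^2+\frac{\lambda^2}{\tau^2}$ to get
$$\frac14\sum_t\|r_t\|^2+\frac{\Lambda c_1n}\tau\sum_t\|\Delta_t\|\le CnT .$$
In particular, $\|\Delta\|_1\le CT\sqrt D$.

Now fix $t$. Let $\Delta^{(t)}$ keep column $t$ of $\Delta$ and be zero elsewhere. For $j\ne t$ and $w=W_{dt}-W_{dj}$,
$$|w+\Delta_{dt}-\Delta_{dj}|-|w-\Delta_{dj}|\ge|w+\Delta_{dt}|-|w|-2|\Delta_{dj}| .$$
Summing over $d$ and $j\ne t$ gives
$$N(W+\Delta)-N(W+\Delta-\Delta^{(t)})\ge\dot N(\Delta^{(t)})-\|\Delta\|_1/T .$$
Since $\Delta-\Delta^{(t)}\in\mathcal L$, we have $J(\Delta)\le J(\Delta-\Delta^{(t)})+1$. Hence
$$\tfrac12\|r_t\|^2+\lambda\dot N(\Delta^{(t)})\le2n+1+C\lambda\sqrt D\le Cn .$$
Apply (9) to $\Delta^{(t)}$ and argue as before. This yields $\frac14\|r_t\|^2+\frac{\Lambda c_1n}{\tau}\|\Delta_t\|\le Cn$. ∎

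*Proof of Theorem 1, part 1.* Work on $\mathcal E$, and let $\Delta^\circ$ minimize $J$. By Lemma 3 and (4), $\lambda_2\|W+\Delta^\circ\|_F^2\le1$. So the optimal value of (1) is at most $2\min J+1$. Also, by (4),
$$\lambda_1\|\hat W\|_{clus}-\lambda_1\|\hat U\|_{clus}\le\lambda_1T\sqrt{DT}\,\|\hat V\|_F\le\lambda_3\|\hat V\|_F^2+\tfrac14 .$$
(The left side is zero when $\lambda_3=\infty$.) Combining the two bounds gives
$$J(\hat W-W)\le\min J+1, \tag{10}$$
and Lemma 3 applies. ∎

### 3.4. Bounding the Error of Each Entry

Fix $(d,t)$. Write $\epsilon=\epsilon_t$, let $x$ be column $d$ of $X_t$, and let $X^\circ$ consist of the other columns. We first study the *pinned* problem, in which $\Delta_{dt}=0$.

Let $u\in\mathbb R^{D-1}$ collect the remaining entries of $\Delta_t$. Let $\Omega(u)$ be the infimum of $J-\frac12\|r_t\|^2$ over the other columns of $\Delta$. Then $\Omega$ is finite and convex, and is independent of $(X_t,\epsilon)$. Define
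$$\Psi(e)=\min_u\ \tfrac12\|e-X^\circ u\|^2+\Omega(u).$$
The function $\Psi$ is independent of $(x,\epsilon)$. It is a Moreau envelope of a convex function. It is therefore convex and differentiable, and its gradient is 1-Lipschitz and equals the optimal residual.

The key fact is that this residual stays correlated with the noise, even though $n$ may be less than $D$.

**Lemma 4.** *Under the assumptions of part 2 of Theorem 1, there is a constant $\zeta>0$ such that, with probability at least $1-Ce^{-cn}$,*
$$\|\nabla\Psi(\epsilon)\|\le M\sqrt n,\qquad\langle\nabla\Psi(\epsilon),\epsilon\rangle\ge\zeta n .$$

*Proof.* Let $\Delta$ solve the pinned problem. Let $\hat u$ be its free entries in column $t$, and let $r=\epsilon-X^\circ\hat u=\nabla\Psi(\epsilon)$. On $\mathcal E$, Lemma 3 gives $\|\hat u\|\le M$ and $\|r\|\le M\sqrt n$.

*Step 1: $\|r\|\ge c_2\sqrt n$ for a constant $c_2>0$.* Suppose first that $n\ge(1+\eta)D$. Then $\|r\|^2$ is at least the squared distance from $\epsilon$ to the range of $X_t$. This is a $\chi^2_{n-D}$ variable, so the claim holds with the required probability.

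Otherwise, $D>n/(1+\eta)$ and $W$ is nondegenerate. Call an entry of $\Delta$ *large* if its magnitude is at least $C_0/(2\sqrt n)$. On $\mathcal E$, each column has at most $k_0=4M^2n/C_0^2$ large entries. Discard the following features:

- the pinned feature;
- those on which task $t$ has a large entry;
- those on which more than $\gamma(T-1)/2$ other tasks have a large entry.

This removes at most $1+k_0+2k_0/\gamma$ features, which is at most $\gamma D/2$ when $C_0$ is large enough.

At least $\gamma D/2$ features $f$ remain on which $t$ is off the median. On each of them, at least $(1+\gamma)(T-1)/2$ entries of row $f$ of $W+\Delta$ lie strictly on one side of entry $t$. Thus every $S\in\partial N(W+\Delta)$ has
$$|S_{ft}|\ge\frac{\gamma(T-1)}{2T}\ge\frac\gamma4 .$$
Optimality gives such an $S$ with $(X_t'r)_f=\lambda S_{ft}$ for all $f\ne d$. Hence $\|r\|\ge\lambda\frac\gamma4\sqrt{\gamma D/2}\,/\|X_t\|\ge c_2\sqrt n$.

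*Step 2: comparison with the noiseless problem.* Condition on the other tasks, so that $\Omega$ is fixed. For $s,k\ge0$, let
$$H(s,k)=\min_{\|u\|\le M}\ \max_{\|z\|\le M\sqrt n}\ z'(s\epsilon-X^\circ u)-\tfrac12\|z\|^2-k\|z\|+\Omega(u),$$
$$A(s,k)=\min_{\|u\|\le M}\ \max_{0\le\beta\le M\sqrt n}\ \beta\Big(\|h\|\sqrt{s^2+\|u\|^2}+sg_0-g'u-k\Big)-\tfrac12\beta^2+\Omega(u),$$
where $h\in\mathbb R^n$, $g_0\in\mathbb R$ and $g\in\mathbb R^{D-1}$ are independent and standard Gaussian.

We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). For a standard Gaussian matrix $B$ and standard Gaussian vectors $h,\bar g$, it compares
$$H=\min_w\max_z\,[z'Bw+\psi(w,z)]\quad\text{with}\quad A=\min_w\max_z\,[\|w\|h'z+\|z\|\bar g'w+\psi(w,z)].$$
If the domains are compact and convex and $\psi$ is continuous and convex-concave, then for every $v$,
$$\mathbb P(H<v)\le2\,\mathbb P(A\le v),\qquad\mathbb P(H>v)\le2\,\mathbb P(A\ge v).$$
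It applies to $H(s,k)$ and $A(s,k)$, with $B=[\epsilon,X^\circ]$ and $w=(s,-u)$.

Take $k=\sqrt n/(8M+4)$, and define $\zeta$ by $3\zeta n=\frac12c_2\sqrt n\min(k,c_2\sqrt n)$. For $\|u\|\le M$ we have $\sqrt{1+\|u\|^2}-\|u\|\ge1/(2M+1)$. Therefore $A(1,k)\ge A(0,0)$ whenever $\|h\|\ge\sqrt n/2$ and $g_0\ge-k$.

Moreover, $A(0,0)$ is $M^2\sqrt{2n}$-Lipschitz in $(g,h)$. It therefore lies strictly within $\zeta n$ of its mean $\bar A$, except with probability $Ce^{-cn}$. By the min-max theorem, with probability at least $1-Ce^{-cn}$,
$$H(0,0)\le\bar A+\zeta n\le H(1,k)+2\zeta n. \tag{11}$$

*Step 3: conclusion.* Taking $u=\hat u$ and using Step 1 gives
$$H(1,k)\le\tfrac12(\|r\|-k)_+^2+\Omega(\hat u)\le\Psi(\epsilon)-\tfrac12\|r\|\min(k,\|r\|)\le\Psi(\epsilon)-3\zeta n .$$
Taking $z=r$ and using $X^{\circ\prime}r\in\partial\Omega(\hat u)$ gives
$$H(0,0)\ge-r'X^\circ\hat u-\tfrac12\|r\|^2+\Omega(\hat u)=\Psi(\epsilon)-\langle r,\epsilon\rangle .$$
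Together with (11), these yield $\langle r,\epsilon\rangle\ge\zeta n$. ∎

*Proof of Theorem 1, part 2.* Let $j(v)=\min\{J(\Delta):\Delta_{dt}=v\}$. This function is convex, and $j(0)=\Psi(\epsilon)$. Since $N$ is $\frac12$-Lipschitz in each entry,
$$j(v)\ge\Psi(\epsilon-vx)-\lambda|v|/2. \tag{12}$$

Fix $v$ with $0<|v|\le1$, and let $\theta=\arctan v$. Define
$$e_\phi=\epsilon\cos\phi-x\sin\phi,\qquad\dot e_\phi=-\epsilon\sin\phi-x\cos\phi .$$
For each $\phi$, these are independent standard Gaussian vectors, and they are independent of $\Psi$. Also, $\epsilon-vx=\sqrt{1+v^2}\,e_\theta$. Thus moving the entry by $v$ rotates the noise and then dilates it. We bound the two effects separately.

*Dilation.* The pair $(\Psi,e_\theta)$ has the same law as $(\Psi,\epsilon)$. By convexity and Lemma 4, with probability at least $1-Ce^{-cn}$,
$$\Psi(\epsilon-vx)-\Psi(e_\theta)\ge\big(\sqrt{1+v^2}-1\big)\langle\nabla\Psi(e_\theta),e_\theta\rangle\ge\frac{\zeta nv^2}3. \tag{13}$$

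*Rotation.* We have
$$\Psi(e_\theta)-\Psi(\epsilon)=\int_0^\theta\langle\nabla\Psi(e_\phi),\dot e_\phi\rangle\,d\phi .$$
Let $I$ be the same integral with the integrand set to zero wherever $\|\nabla\Psi(e_\phi)\|>(M+6)\sqrt n$. Since $\nabla\Psi$ is 1-Lipschitz, the two integrals agree when $\|\nabla\Psi(\epsilon)\|\le M\sqrt n$ and $\|\epsilon\|,\|x\|\le2\sqrt n$.

Apply Jensen's inequality over $\phi$, and then condition on $(\Psi,e_\phi)$. This gives
$$\mathbb Ee^{sI}\le\exp\big(s^2\theta^2(M+6)^2n/2\big)\qquad\text{for all real }s.$$
As $|\theta|\le|v|$, with probability at least $1-e^{-\ell}-Ce^{-cn}$,
$$\Psi(e_\theta)-\Psi(\epsilon)\ge-(M+6)|v|\sqrt{2n\ell}. \tag{14}$$

Combining (12)–(14),
$$j(v)-j(0)\ge\frac{\zeta nv^2}3-|v|\sqrt n\Big((M+6)\sqrt{2\ell}+\frac\Lambda2\Big).$$
The right side exceeds $1$ at $v=\pm v_0$, where $v_0=C\sqrt{\ell/n}$ with $C$ large. The restriction $\ell\le cn$ ensures that $v_0\le1$.

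By convexity, $j(v)>j(0)+1\ge\min J+1$ for all $|v|\ge v_0$. So (10) forces $|\hat W_{dt}-W_{dt}|<v_0$. The total failure probability is at most $2e^{-\ell}+Ce^{-cn}\le Ce^{-\ell}$. A union bound over $(d,t)$ gives (6). ∎

*Proof of Theorem 1, part 3.* Condition on the original data, on the event of part 1, and put $\Delta=\hat W-W$. Then $\tilde W_{dt}-W_{dt}$ is the average of $\tilde n$ independent copies of $\Delta_{dt}+z_d(z_0-z'\Delta_t)$, where $z\in\mathbb R^D$ and $z_0\in\mathbb R$ are independent and standard Gaussian. This variable is centered, and its sub-exponential norm is at most $C(1+\|\Delta_t\|)\le C$. Bernstein's inequality gives the claim. This is the standard debiasing step (Zhang & Zhang, 2014). ∎

### 3.5. Proof of Corollary 1

When (6) holds for $\bar W$, estimates in the same cluster differ by at most $2b$. Estimates in different clusters differ by at least $\rho-2b>2b$. So the clusters are recovered, and $W^{re}$ is the least squares fit over the space $\mathcal V$ of matrices that are constant on the true clusters. It remains to analyze this fit, which we base on the original $n$ samples.

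Let $H\in\mathcal V$. By (2), $\dot N(H)+\dot N(-H)=0$. Adding (9) for $H$ and $-H$ gives
$$c_1\sqrt n\sum_j\|H_j\|\le\sum_j\|X_jH_j\| .$$
For the single-column matrix $H^{(t)}$,
$$\dot N(H^{(t)})+\dot N(-H^{(t)})=\frac1T\sum_d(m_{dt}-1)|H_{dt}|\le\frac{\|H\|_1}T\le\frac{\sqrt D}T\sum_j\|H_j\| .$$
Adding (9) for $H^{(t)}$ and $-H^{(t)}$ therefore gives
$$c_1\sqrt n\,\|H_t\|\le\|X_tH_t\|+\frac CT\sum_j\|X_jH_j\| .$$
Squaring and summing over $t$ shows that $n\|H\|_F^2\le C\sum_t\|X_tH_t\|^2$ on $\mathcal V$.

Given designs that satisfy (9), the least squares error on $\mathcal V$ is thus a centered Gaussian with covariance at most $(C/n)I$. The functional $H\mapsto H_{dt}$ has norm $m_{dt}^{-1/2}$ on $\mathcal V$. So the error in entry $(d,t)$ has variance at most $C/(nm_{dt})$. A union bound over the $Q$ clusters completes the proof. ∎

### 3.6. Proof of Theorem 2

Let $L_t$ be the row space of $X_t$. At a minimizer of (1), some subgradient of the penalty has its $t$th column in $L_t$ for every $t$. We show that no point near $W$ has such a subgradient. All probabilistic statements below hold with probability tending to one.

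*Step 1: the projection at the best scale.* We have $F(0+)=1>\delta^*$, and $F(\tau)\ge\gamma\tau^2$ by (3). So $F$ attains its infimum at some $\tau>0$. Define $P$ and $R$ with this $\tau$.

For $a>0$, the matrix $aP$ belongs to $a\tau\mathcal S$. Compare it, cluster by cluster, with the projection of $G$ onto $a\tau\mathcal S$. Coordinates within a cluster are exchangeable, so for every $t$,
$$DF_t(a\tau)\le\mathbb E\|G_t-aP_t\|^2=DF_t(\tau)-2(a-1)\,\mathbb E\langle R_t,P_t\rangle+(a-1)^2\,\mathbb E\|P_t\|^2 .$$
By balance, $F_t(a\tau)\ge F_t(\tau)-o(1)$ uniformly in $t$. Also, $\|P_t\|^2\le\tau^2D/4$. Taking fixed $a$ arbitrarily close to $1$ on either side shows that $\max_t|\mathbb E\langle R_t,P_t\rangle|=o(D)$.

Expanding $\mathbb E\|G_t\|^2=D$ then gives $\mathbb E\|P_t\|^2=(1-\delta^*+o(1))D$. Consequently,
$$\max_t\|P_t\|\le\big(\sqrt{1-\delta^*}+o(1)\big)\sqrt D,\qquad\langle R,P\rangle=o(DT). \tag{15}$$
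The first bound follows from Gaussian concentration and $\log T=o(D)$. The second follows from Chebyshev's inequality, since the $D$ rows contribute independent terms of variance $O(T^2)$.

*Step 2: distance to the row spaces.* Let $Z=sS+\kappa W$, with $s,\kappa\ge0$ and $S\in\mathcal S$. The matrix $S-\mu$ sums to zero on each cluster. Hence $\langle S,\mu\rangle=\|\mu\|_F^2$ and $\langle S,W\rangle=\langle\mu,W\rangle=N(W)$.

Every unequal pair of entries in a row contributes at least $\rho/(2T)$ to $\langle\mu,W\rangle$, and at most $1/(2T)$ to $\langle\mu,\mu\rangle$. So $\langle\mu,W\rangle\ge\rho\|\mu\|_F^2$. Using $\langle Z,\mu\rangle\le\frac12\sqrt D\sum_t\|Z_t\|$ and $\langle S,W\rangle\ge0$, we obtain
$$\sum_t\|Z_t\|\ge2\gamma(s+\kappa\rho)T\sqrt D,\qquad\sum_t\|Z_t\|\ge\|Z\|_F\ge\kappa\|W\|_F. \tag{16}$$

The projection property gives $\tau\langle R,S\rangle\le\langle R,P\rangle$. Also,
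$$\langle R,W\rangle=\langle G,W\rangle-\tau N(W)\le D^{1/4}\|W\|_F .$$
By (15) and (16), uniformly over all such $Z$,
$$\langle G,Z\rangle=\langle P,Z\rangle+s\langle R,S\rangle+\kappa\langle R,W\rangle\le\big(\sqrt{1-\delta^*}+o(1)\big)\sqrt D\sum_t\|Z_t\| .$$

The spaces $L_t$ have the same joint law as the kernels of independent $(D-n)\times D$ standard Gaussian matrices $B_t$. All of these have norm at most $3\sqrt D$. Furthermore, $\sqrt{1-n/D}-\sqrt{1-\delta^*}\ge\eta/2$.

Apply Lemma 1 to the compact set of matrices $Z$ with $s+\kappa=1$, taking $a=\eta\sqrt D/16$ and $\psi(Z)=-\frac\eta4\sqrt D\sum_t\|Z_t\|$. By homogeneity,
$$\sum_t\operatorname{dist}(Z_t,L_t)\ge\frac\eta{12}\sum_t\|Z_t\|\qquad\text{for all }Z=sS+\kappa W. \tag{17}$$

*Step 3: the optimality conditions.* Suppose that $\|\hat W-W\|_\infty<c_*\rho$, where $c_*\le1/8$.

If $\lambda_3=\infty$, put $s=T\lambda_1$ and $\kappa=\lambda_2$. Optimality gives $S\in\partial N(\hat W)$ such that $\hat Z=sS+\kappa\hat W$ has $\hat Z_t\in L_t$ for all $t$. The matrix $\hat W$ preserves all strict inequalities within the rows of $W$, so $S\in\mathcal S$.

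If $\lambda_3<\infty$, put $s=T\lambda_1/\lambda_3$ and $\kappa=\lambda_2/\lambda_3$. Optimality gives $\hat V_t\in L_t$ and $\hat V=sS+\kappa\hat U$ for some $S\in\partial N(\hat U)$. Thus
$$(1+\kappa)\hat U=\hat W-sS,\qquad(1+\kappa)\hat V=sS+\kappa\hat W=:\hat Z, \tag{18}$$
and again $\hat Z_t\in L_t$. If $s\le\rho/2$, then (18) shows that $\hat U$ preserves the strict inequalities of $W$, so $S\in\mathcal S$.

In both of these cases, $Z=sS+\kappa W$ satisfies
$$\sum_t\operatorname{dist}(Z_t,L_t)\le\sum_t\|Z_t-\hat Z_t\|\le c_*\kappa\rho T\sqrt D .$$
Since $s+\kappa>0$, this contradicts (16) and (17) when $c_*<\eta\gamma/6$.

*Step 4: the case $\lambda_3<\infty$ and $s>\rho/2$.* By (18), $S\in\partial N(\hat W-sS)$. This says that $sS$ is the projection of $\hat W$ onto $s\,\partial N(0)$. Let $Y$ be the projection of $W$ onto the same set. The matrix $Z=Y+\kappa W$ is deterministic, and
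$$\|Z-\hat Z\|_F\le(1+\kappa)c_*\rho\sqrt{DT}. \tag{19}$$

The projection of $W$ onto $\frac\rho2\partial N(0)$ is $Y_0=\frac\rho2\mu$, because $W-Y_0$ has the same ties and order as $W$. Put $a=2s/\rho>1$. The two projection inequalities give
$$\langle W-Y,aY_0-Y\rangle\le0,\qquad\langle W-Y_0,Y-aY_0\rangle\le0 .$$
Their sum is $\langle Y-Y_0,Y-aY_0\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|Y\|_F-\|Y_0\|_F)(\|Y\|_F-a\|Y_0\|_F)\le0$, so $\|Y\|_F\ge\|Y_0\|_F$.

We also have $\langle Y,W\rangle\ge0$, since $0\in\partial N(0)$, and $\|W\|_F\ge\rho\|\mu\|_F$ by Step 2. Therefore
$$\|Z\|_F\ge\rho\|\mu\|_F\sqrt{\tfrac14+\kappa^2}\ge\tfrac13(1+\kappa)\rho\sqrt{\gamma DT}.$$

Each $L_t$ is a uniformly random subspace of codimension at least $\eta D$, and $Z$ is fixed. Concentration of random projections and $\log T=o(D)$ give $\operatorname{dist}^2(Z_t,L_t)\ge\frac\eta2\|Z_t\|^2$ for all $t$. Since $\hat Z_t\in L_t$, this contradicts (19) when $c_*<\frac13\sqrt{\eta\gamma/2}$. ∎

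## 4. Conclusion and Future Work

We showed that convex feature-wise task clustering is accurate in every entry even when no task can be identified from its own data. For balanced weights, the required number of samples per task is $\delta^*D$ to first order. With many tasks and no overwhelming cluster, $\delta^*=1-3q^2/\pi$. Above the threshold, separated clusters of any size are recovered and can be refitted at their pooled rates.

Three questions remain open here. For unbalanced weights, we proved only that (5) is sufficient. For degenerate weights, such as two exactly equal clusters, our entrywise bound below $n=D$ uses the correction step. Finally, it would be useful to find the threshold for correlated or non-Gaussian features.
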